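\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hj}{\widehat{\jmath}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{When the generalized least squares bound is attainable in a high dimensional linear model with heteroskedastic and dependent Gaussian error}
\author{Claude}
\date{Autonomous unpublished manuscript}
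\maketitle

\begin{abstract}
Consider a linear model $y=X\beta+\epsilon$ with $p<n$ regressors, no sparsity, and Gaussian errors whose covariance matrix belongs to a class with bounded condition number. This paper determines when $M\beta$ can be estimated as accurately as by generalized least squares (GLS) with the true covariance. For every design, and every class that is closed under shrinkage towards the identity, this is possible if and only if the GLS weights can be estimated consistently. No rate of convergence is needed. If the eigenvalues lie in $[1,K]$ with $K<3/2$, the two minimax risks agree up to explicit factors in finite samples, for any class. For shrinkage-closed classes of non-stationary short memory covariances and Gaussian designs with $\limsup p/n<1$, the GLS bound is attainable if and only if the class has metric entropy $o(n)$. For a single linear combination, a randomized algorithm attains the bound and gives confidence intervals that remain valid for short memory covariances outside the class. The proofs rest on the fact that the errors remain symmetric and log-concave after a suitably randomized choice of weights.
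\end{abstract}

\section{Introduction}
When the errors of a linear model are heteroskedastic or correlated, the best linear unbiased estimator is generalized least squares (GLS). It requires the covariance matrix $\Sigma$ of the errors, which is rarely known. A statistician can either keep an unweighted estimator and repair its standard error, or try to learn the GLS weights from the data.

The first route has been carried to high dimensions. Cattaneo et al.\ \cite{CJN} and Dobriban and Su \cite{DS} estimated the variance of ordinary least squares (OLS) under heteroskedasticity when the dimension $p$ is proportional to the sample size $n$. Zhang and Politis \cite{ZP}, the starting point of this paper, allowed the errors to be dependent and arbitrarily non-stationary. They combined a debiased and threshold ridge regression with the dependent wild bootstrap. The weights of these estimators ignore $\Sigma$, and the loss can be large. With one i.i.d.\ regressor and AR(1) errors with coefficient $0.9$, the limiting variance of OLS is $9.5$ times that of GLS.

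The second route has a long history. The GLS bound was attained by Hannan \cite{Hannan} for stationary errors, by Carroll \cite{Carroll} and Robinson \cite{Robinson} for variances that depend on a few regressors, and by Xu and Phillips \cite{XP} for variances that change piecewise smoothly over time. Rothenberg \cite{Rothenberg} and Kackar and Harville \cite{KH} approximated the cost of estimating finitely many covariance parameters. Cragg \cite{Cragg} and Young and Shah \cite{YS} chose weights by minimizing an estimated variance, with independent observations or independent groups. Nobari and Gibberd \cite{NG} treated sparse high dimensional models with autoregressive errors. These works give sufficient conditions in particular models. To our knowledge no necessary and sufficient condition is available, even for fixed $p$.

The obstacle is that the errors are used twice, first to choose the weights $\widehat w$ and then in the estimator $\widehat w^Ty$. Even if $\widehat w$ is close to the GLS weights $w$, the product $(\widehat w-w)^T\epsilon$ need not be small, because $\epsilon$ has length of order $\sqrt n$. Sample splitting is the usual remedy. It is not directly available here: the observations are dependent, and when $p$ is proportional to $n$ each residual can depend substantially on the other errors.

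This paper answers the question for Gaussian errors, where GLS is the efficiency bound when $\Sigma$ is known. Throughout, $\Sigma$ belongs to a class with eigenvalues in $[1,K]$, and $\beta$ is unrestricted. There are three results.
\begin{enumerate}
\item For any design and any class closed under shrinkage towards the identity, the minimax excess risk over GLS tends to zero if and only if the GLS weights are consistently estimable. For $K<3/2$ and any class, the two minimax risks agree up to factors that tend to one as $K\to1$ (theorem \ref{thmEq}).
\item If such a shrinkage-closed class consists of short memory covariances, and the design has i.i.d.\ Gaussian rows with $\limsup p/n<1$, then the GLS bound is attainable if and only if the class has metric entropy $o(n)$ (theorem \ref{thmGauss}). Theorem \ref{thmEnt} gives a version for fixed designs.
\item For one linear combination, short memory errors, and under regularity conditions on the design and the weights, a randomized algorithm matches the best of $e^{o(n)}$ linear unbiased estimators and yields asymptotically exact confidence intervals (theorem \ref{thmAlg}). Theorem \ref{thmLin} extends its efficiency to linear processes with bounded symmetric innovations.
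\end{enumerate}
The covariance structure allowed here is as general as in \cite{ZP}, but the distribution of the errors is more restricted: \cite{ZP} also covers skewed and nonlinear processes.

We select weights with the exponential mechanism of McSherry and Talwar \cite{MT}. Randomization has been used to limit selection bias by Russo and Zou \cite{RZ} and Tian and Taylor \cite{TT}; the bound in \cite{RZ} grows with the information that the selection uses. The new observation is lemma \ref{lemKey}. When the selection scores are quadratic forms, the errors given the selection are still symmetric and strongly log-concave, however many candidates there are. The same lemma, applied to draws from a posterior distribution, proves the lower bounds.

Section \ref{Prelim} lists notations and assumptions. Section \ref{Main} presents the equivalence theorem and the entropy criterion. Section \ref{Alg} gives the algorithm and the confidence interval, and section \ref{Concl} concludes. All proofs are in the appendix.

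\section{Preliminaries}
\label{Prelim}
The model is
\begin{equation}
y=X\beta+\epsilon,\qquad \beta\in\R^p,\qquad \E\epsilon=0,\qquad \E\epsilon\epsilon^T=\Sigma=(\sigma_{il})_{i,l=1,...,n},
\end{equation}
with a fixed $n\times p$ design matrix $X$. The parameter of interest is $\gamma=M\beta$ for a given $p_1\times p$ matrix $M$. We write $\Vert\cdot\Vert$ for the Euclidean norm and the operator norm, $\Vert\cdot\Vert_F$ for the Frobenius norm, and $\Vert\cdot\Vert_*$ for the nuclear norm. All objects may depend on $n$ unless they are called constants, and limits are taken as $n\to\infty$.

Define the GLS weights and the GLS risk
\begin{equation}
W_\Sigma=\Sigma^{-1}X(X^T\Sigma^{-1}X)^{-1}M^T,\qquad V_\Sigma=\tr(W_\Sigma^T\Sigma W_\Sigma).
\end{equation}
The GLS estimator is $W_\Sigma^Ty$ and the OLS estimator is $W_I^Ty$. If $p_1=1$ we write $w_\Sigma$ for $W_\Sigma$. Let the columns of $U\in\R^{n\times(n-p)}$ be an orthonormal basis of the orthogonal complement of the columns of $X$. Then $r=U^Ty=U^T\epsilon$ is the vector of OLS residuals in this basis.

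For a class $\cC$ of covariance matrices, define $\cW(\cC)=\{W_\Sigma:\Sigma\in\cC\}$ and
\begin{equation}
\cE(\cC)=\inf_{\widehat\gamma}\sup_{\beta\in\R^p,\Sigma\in\cC}\left(\E\Vert\widehat\gamma(y)-M\beta\Vert^2-V_\Sigma\right),\qquad
\cR(\cC)=\inf_{\widehat W}\sup_{\Sigma\in\cC}\E\Vert\widehat W(r)-W_\Sigma\Vert_F^2 .
\end{equation}
The infima are over all estimators, including nonlinear and randomized ones. Define $\cR_\ell(\cC)$ as $\cR(\cC)$ with $r$ replaced by $r+\sqrt\ell g$, where $g\sim N(0,I)$ is independent of $r$. We call the GLS bound \textit{attainable} if $\cE(\cC)\to0$.

For a set $\mathcal A$ of vectors or matrices, $\cH(\delta,\mathcal A)$ is the logarithm of the smallest number of Frobenius balls of radius $\delta$ that cover $\mathcal A$. We say that $\mathcal A$ has \textit{sublinear entropy} if $\cH(\delta,\mathcal A)=o(n)$ for every constant $\delta>0$. A set $\mathcal A\subset\R^n$ is \textit{spread out} if $\sup_{w\in\mathcal A}\Vert w\Vert=O(1)$, and $\sup_{w\in\mathcal A}\sum_{i\in\cJ}w_i^2\to0$ for all index sets with $\vert\cJ\vert=o(n)$.

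Fix constants $K>1$ and $\alpha_\epsilon>1$, and define
\begin{equation}
\cD=\left\{D=D^T\in\R^{n\times n}:\vert D_{il}\vert\leq(1+\vert i-l\vert)^{-\alpha_\epsilon}\right\},\qquad
\cS=\left\{\Sigma: I\preceq\Sigma\preceq KI,\ \Sigma/K\in\cD\right\}.
\end{equation}
The operator norm is bounded on $\cD$ by a constant. The assumptions are as follows.

\medskip
\noindent\textbf{Assumptions}

1. $X$ has rank $p<n$. $M$ has rank $p_1$ and is scaled so that $\Vert W_I\Vert_F=1$.

2. $\epsilon\sim N(0,\Sigma)$ with $\Sigma\in\cC$, and $I\preceq\Sigma\preceq KI$ for all $\Sigma\in\cC$.

3. If $\Sigma\in\cC$ and $0\leq t\leq1$, then $t\Sigma+(1-t)I\in\cC$.

4. $\cC\subset\cS$.

5. If $D\in\cD$ and $\Vert U^TDU\Vert_F^2=o(n)$, then $\Vert D\Vert_F^2=o(n)$.

6. $p_1=1$ and $\cW(\cC)$ is spread out.

\medskip
The scaling in assumption 1 gives $1\leq V_\Sigma\leq K$, so $\cE(\cC)$ measures a relative loss of efficiency.

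\begin{example}
\label{exTV}
Let $\cC$ consist of all $\Sigma\in\cS$ such that $\sum_i\vert\sigma_{i+1,i+1+l}-\sigma_{i,i+l}\vert\leq v_n$ for every lag $l$. This class satisfies assumptions 3 and 4. It contains the stationary covariances in $\cS$, and for $v_n>0$ it allows drift and breaks. The set $n^{-1/2}\cC$ has sublinear entropy if and only if $v_n=o(n)$.

To see this, measure errors in squared Frobenius norm. Dropping the lags beyond $k$ costs $O(nk^{1-2\alpha_\epsilon})$. Making each remaining diagonal constant on blocks of length $m$ costs $O(kmv_n)$. Rounding the resulting $O(kn/m)$ values to a grid of mesh $\zeta$ costs $O(nk\zeta^2)$. If $v_n=o(n)$, choose $k$, then $\zeta$, and then $m$ arbitrarily large. If $v_n\geq cn$, the class contains all $2^n$ diagonal matrices with entries in $\{1,\min(1+c,K)\}$, and its entropy is of order at least $n$.
\end{example}

\begin{remark}
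1. Assumption 2 of \cite{ZP} implies $\Sigma\in\cS$ after a change of scale; see appendix A of that paper. Membership in $\cS$ imposes no form of stationarity. Assumption 6 plays the role of their assumption 6, which also prevents a few observations from dominating the estimator.

\noindent 2. Assumption 5 says that the residuals detect every large change in a short memory covariance. With $\Pi=I-UU^T$,
\begin{equation}
\Vert U^TDU\Vert_F^2\geq\Vert D\Vert_F^2-2\Vert\Pi D\Vert_F^2 .
\label{lev}
\end{equation}
Since $\Vert\Pi D\Vert_F^2\leq p\Vert D\Vert^2$, the assumption holds for every design with $p=o(n)$. It also holds if there is a constant $h<1/2$ such that, for each fixed $k$ and large $n$, all principal submatrices of $\Pi$ on $2k+1$ consecutive indices have norm at most $h$. Indeed $\Vert\Pi D\Vert_F^2\leq h\Vert D\Vert_F^2$ then holds for $D$ of bandwidth $k$, and truncating $D\in\cD$ to that bandwidth costs $O(nk^{1-2\alpha_\epsilon})$. This is an analogue of the leverage condition in \cite{CJN}. For Gaussian designs, lemma \ref{lemHaar} verifies assumption 5 whenever $\limsup p/n<1$.
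\end{remark}

\section{Equivalence theorem and entropy criterion}
\label{Main}
Suppose unbiased weights $\widehat W$ were computed from an independent copy of the data. The excess risk of $\widehat W^Ty$ would then lie between $\E\Vert\widehat W-W_\Sigma\Vert_F^2$ and $K$ times this quantity. Theorem \ref{thmEq} shows that estimation of the weights governs the excess risk even though there is only one sample, and even though all estimators of $\gamma$ are allowed. It holds in finite samples and uses no ordering of the observations.

\begin{theorem}
\label{thmEq}
Suppose assumptions 1 and 2.

1. $\cE(\cC)\leq4K\,\cR_{2K^2}(\cC)$.

2. If $K<3/2$, then
\begin{equation}
\frac{K(3-2K)}{(2K-1)^2}\,\cR(\cC)\leq\cE(\cC)\leq\frac{K}{2-K}\,\cR(\cC).
\label{twoSide}
\end{equation}

3. If assumption 3 holds, there are constants $C,\theta>0$ depending only on $K$ such that
\begin{equation}
\cE(\cC)\leq C\,\cR(\cC)^\theta\quad\text{and}\quad\cR(\cC)\leq C\,\cE(\cC)^\theta .
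\label{holder}
\end{equation}
In particular, the GLS bound is then attainable if and only if $\cR(\cC)\to0$.
\end{theorem}

\begin{remark}
Kackar and Harville \cite{KH} approximated the excess risk of feasible GLS in parametric models by treating the estimated covariance parameters as independent of the data. Both factors in \eqref{twoSide} tend to one as $K\to1$. So \eqref{twoSide} is a minimax form of that approximation, valid for classes of any size and for every $p<n$.
\end{remark}

The next theorem replaces estimability of the weights by a geometric condition.

\begin{theorem}
\label{thmEnt}
Suppose assumptions 1 to 3.

1. If $\cE(\cC)\to0$, then $\cW(\cC)$ has sublinear entropy.

2. If assumptions 4 to 6 also hold and $\cW(\cC)$ has sublinear entropy, then $\cE(\cC)\to0$.
\end{theorem}

This criterion involves only the weights, and it does not require $\Sigma$ to be estimable. For Gaussian designs, which include those in the experiments of \cite{ZP}, assumptions 5 and 6 can be dropped and the criterion concerns $\cC$ alone.

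\begin{theorem}
\label{thmGauss}
Suppose the rows of $X$ are i.i.d.\ $N(0,\Omega)$ with $\Omega$ non-singular, and $\limsup p/n<1$. Let $M$ be any nonrandom matrix of full row rank, rescaled as in assumption 1. Let $\cC$ be a nonrandom class, and suppose assumptions 2 to 4 hold conditionally on $X$. Compute $\cE(\cC)$ conditionally on $X$.

If $n^{-1/2}\cC$ has sublinear entropy, then $\cE(\cC)\to0$ almost surely. Otherwise $\limsup\cE(\cC)>0$ almost surely.
\end{theorem}

Thus the condition is the same for one coefficient and for the whole vector $\beta$, and the same for $p=1$ and for $p=0.99n$. For these designs and the class in example \ref{exTV}, the GLS bound is attainable exactly when $v_n=o(n)$.

\section{Randomized selection and confidence intervals}
\label{Alg}
This section takes $p_1=1$. Algorithm \ref{alg1} estimates the variance of each candidate estimator by a quadratic form in the residuals, and then draws one candidate at random. Step 1 follows the minimum norm idea of Rao \cite{Rao}, with unbiasedness replaced by a worst-case bias as in Donoho \cite{Donoho}.

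\begin{algorithm}[Estimation and inference with randomly selected weights]
\label{alg1}
\mbox{}

\noindent\textbf{Input: }The data $X,y$; candidate weights $w_1,...,w_N\in\R^n$ with $X^Tw_j=M^T$; a number $\tau>0$; the exponent $\alpha_\epsilon$; the nominal coverage probability $1-\alpha$.

1. For each $j$, find a symmetric matrix $A_j$ that solves the convex program
\begin{equation}
\min_{\Vert A\Vert\leq\tau/n}\ \sum_{i=1}^n\sum_{l=1}^n\frac{\vert(w_jw_j^T-UAU^T)_{il}\vert}{(1+\vert i-l\vert)^{\alpha_\epsilon}} .
\label{prog}
\end{equation}

2. Calculate $\widehat V_j=r^TA_jr$ for $j=1,...,N$.

3. Draw an index $\hj$ with $Prob(\hj=j\mid y)$ proportional to $\exp\left(-n\widehat V_j/(2\tau^2)\right)$.

4. Return $\widehat\gamma=w_{\hj}^Ty$ and the interval $\widehat\gamma\pm\Phi^{-1}(1-\alpha/2)\max(\widehat V_{\hj},0)^{1/2}$, where $\Phi$ is the standard normal distribution function.
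\end{algorithm}

Define $V_j=w_j^T\Sigma w_j$. The first part of theorem \ref{thmAlg} is a Gaussian approximation conditional on the selection. Its error does not depend on the number of candidates.

\begin{theorem}
\label{thmAlg}
Suppose assumption 1 with $p_1=1$, and $\epsilon\sim N(0,\Sigma)$ with $I\preceq\Sigma\preceq KI$.

1. If $\tau\geq8K$, then $T=(\widehat\gamma-\gamma)/V_{\hj}^{1/2}$ satisfies
\begin{equation}
\sup_{x\in\R}\vert Prob(T\leq x\mid\hj)-\Phi(x)\vert\leq\frac{2K}{\tau}\quad\text{and}\quad\E(T^2\mid\hj)\leq\frac1{1-2K/\tau}.
\label{cond}
\end{equation}

2. Suppose also that assumption 5 holds, $\{w_1,...,w_N\}$ is spread out, $\log N=o(n)$, and $\tau=(n/\log(2N))^{1/4}$. Then, uniformly over $\beta\in\R^p$ and $\Sigma\in\cS$,
\begin{equation}
\E(\widehat\gamma-\gamma)^2\leq\min_jV_j+o(1),\qquad\E\vert\widehat V_{\hj}-\min_jV_j\vert\to0,
\label{oracle}
\end{equation}
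and the coverage probability of the interval tends to $1-\alpha$.
\end{theorem}

If the candidates form an $o(1)$-net of $\cW(\cC)$, the interval has asymptotically the length of the GLS interval for every $\Sigma\in\cC$. It remains valid for every $\Sigma\in\cS$ outside $\cC$. If $w_I$ is a candidate, it is asymptotically no longer than the OLS interval with known variance. Adding noise to the residuals allows some errors that are far from Gaussian, including discrete ones.

\begin{theorem}
\label{thmLin}
Suppose the conditions of part 2 of theorem \ref{thmAlg}, except that $\epsilon=He$. Here $H$ is a matrix whose columns have $\ell_1$ norms $O(1)$, $\Sigma=HH^T\in\cS$, and the entries of $e$ are independent, symmetric, of variance one, and bounded by a constant $b$. Suppose $\min_j\Vert w_j-w_\Sigma\Vert\to0$. In step 2 use
\begin{equation}
\widehat V_j=z^TA_jz-2b^2K\tr A_j,\qquad z=r+\sqrt{2b^2K}\,g,
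\end{equation}
with an independent $g\sim N(0,I)$. Then $\E(\widehat\gamma-w_\Sigma^Ty)^2\to0$, and the coverage probability tends to $1-\alpha$.
\end{theorem}

\section{Conclusion}
\label{Concl}
For Gaussian errors and a well-conditioned, shrinkage-closed class of covariances, the GLS bound is attainable exactly when the GLS weights are consistently estimable. With short memory errors and Gaussian designs this amounts to entropy $o(n)$, whenever $\limsup p/n<1$. Sparsity, stationarity and sample splitting are not needed.

Three questions remain. We do not know whether \eqref{holder} holds with $\theta=1$ for large $K$. The proofs rely on the symmetry of the errors, so the threshold for the skewed and nonlinear processes of \cite{ZP} is open. Finally, algorithm \ref{alg1} enumerates its candidates, so it runs in polynomial time only when $N$ is polynomial in $n$. We have not studied its numerical performance.

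\appendix
\section{Some useful results}
Write $S=U^T\Sigma U$ for the covariance matrix of $r$, and define $S',S''$ from $\Sigma',\Sigma''$ in the same way. The matrix $W_\Sigma$ is the unique solution of $X^TW=M^T$ and $U^T\Sigma W=0$. Hence every $W$ with $X^TW=M^T$ satisfies $W_\Sigma=W-US^{-1}U^T\Sigma W$. Choosing $W=W_I$ gives
\begin{equation}
W_\Sigma=W_I+UB_\Sigma,\qquad B_\Sigma=-S^{-1}U^T\Sigma W_I .
\label{defB}
\end{equation}
So $\cR(\cC)$ is also the minimax risk for $B_\Sigma$. For $p_1=1$, $\Sigma\succeq I$ and $X^Tw=M^T$, the same equations give
\begin{equation}
w^T\Sigma w-V_\Sigma=(w-w_\Sigma)^T\Sigma(w-w_\Sigma),\qquad\Vert w_\Sigma-w_{\Sigma'}\Vert\leq\Vert(\Sigma-\Sigma')w_{\Sigma'}\Vert .
\label{pyth}
\end{equation}
We use the following known results.

(a) (Brascamp and Lieb \cite{BL}, theorem 4.1.) If $\xi$ has density $e^{-\Psi}$ with $\nabla^2\Psi\succeq cI$ and $c>0$, then $\operatorname{Var}f(\xi)\leq\E\Vert\nabla f(\xi)\Vert^2/c$ for smooth $f$.

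(b) (Hanson--Wright inequality \cite{RV}.) If $\xi$ has independent centered entries with bounded sub-Gaussian norms, then $Prob(\vert\xi^TA\xi-\E\xi^TA\xi\vert>t)\leq2\exp(-c\min(t^2/\Vert A\Vert_F^2,t/\Vert A\Vert))$.

(c) (Concentration; see chapter 5 of \cite{Meckes}.) Let $f$ be 1-Lipschitz. If $g\sim N(0,I)$, each tail of $f(g)-\E f(g)$ is at most $e^{-t^2/2}$. If $O$ is uniform on $SO(n)$ with the Frobenius metric, each tail of $f(O)-\E f(O)$ is at most $e^{-c(n-2)t^2}$.

(d) (Stein's equation \cite{CGS}, lemma 2.3.) For each $x$ there is a Lipschitz function $f$ with $\vert f\vert\leq\sqrt{2\pi}/4$ and $f'(t)-tf(t)=\mathbf 1_{t\leq x}-\Phi(x)$ for $t\neq x$.

(e) (Minimax theorem \cite{Sion}.) Suppose a function is convex and lower semicontinuous in a variable that ranges over a compact convex set, and concave in a second variable that ranges over a convex set. Then the minimum over the first and the supremum over the second can be interchanged.

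\begin{lemma}[Log-concavity after selection]
\label{lemKey}
Let $\xi$ have density $e^{-\Psi_0}$, where $\Psi_0$ is even and $\nabla^2\Psi_0\succeq cI$. Let $\pi_1,...,\pi_N>0$, and let $Q_1,...,Q_N$ be symmetric matrices with $\Vert Q_i-Q_j\Vert\leq\Delta$ for all $i,j$. Given $\xi$, draw $j_1,...,j_k$ independently with probabilities $q_j(\xi)\propto\pi_j\exp(-\xi^TQ_j\xi/2)$. Suppose $k\Delta<c$. Then the density of $\xi$ given $j_1,...,j_k$ is $e^{-\Psi}$, where
\begin{equation}
\nabla\Psi(\xi)=\nabla\Psi_0(\xi)+\sum_{i=1}^k\left(Q_{j_i}-\overline Q(\xi)\right)\xi,\qquad\overline Q(\xi)=\sum_{j=1}^Nq_j(\xi)Q_j .
\label{score}
\end{equation}
Every odd, smooth, 1-Lipschitz function $f$ satisfies $\E(f(\xi)^2\mid j_1,...,j_k)\leq(c-k\Delta)^{-1}$. In particular,
\begin{equation}
\E(\xi\xi^T\mid j_1,...,j_k)\preceq(c-k\Delta)^{-1}I .
\end{equation}
\end{lemma}
\begin{proof}
Define $\Lambda(\xi)=\log\sum_j\pi_j\exp(-\xi^TQ_j\xi/2)$. By Bayes' formula, $\Psi=\Psi_0+\frac12\sum_i\xi^TQ_{j_i}\xi+k\Lambda$ up to an additive constant. Differentiation gives $\nabla\Lambda=-\overline Q\xi$ and
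\begin{equation}
\nabla^2\Lambda=-\overline Q+\sum_{j=1}^Nq_j(Q_j-\overline Q)\xi\xi^T(Q_j-\overline Q)\succeq-\overline Q .
\end{equation}
This proves \eqref{score}, and $\nabla^2\Psi\succeq cI+\sum_i(Q_{j_i}-\overline Q)\succeq(c-k\Delta)I$. Since $\Psi$ is even, $f(\xi)$ has conditional mean zero. Now apply (a).
\end{proof}

\begin{lemma}
\label{lemMinimax}
Suppose assumptions 1 and 2. Let $\xi=r+\sqrt\ell g$ with $\ell\geq0$, and let $F_\Sigma$, $\Sigma\in\cC$, be a bounded family of matrices with $n-p$ rows. Consider estimating either $F_\Sigma$ or $F_\Sigma^T\xi$ from $\xi$ under squared loss.

1. In both problems the minimax risk is attained, and it equals the supremum of the Bayes risks over finitely supported priors. Let $\Sigma$ follow the prior, and let $\Sigma'$ be a conditionally independent draw from the posterior given $\xi$. Then the two Bayes risks are $\frac12\E\Vert F_\Sigma-F_{\Sigma'}\Vert_F^2$ and $\frac12\E\Vert(F_\Sigma-F_{\Sigma'})^T\xi\Vert^2$.

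2. $\cE(\cC)$ equals the minimax risk for estimating $B_\Sigma^Tr$ from $r$.
\end{lemma}
\begin{proof}
1. Consider the rules $\widehat F(\xi)$, respectively $\widehat F(\xi)^T\xi$, where $\widehat F$ takes values in the closed convex hull of $\{F_\Sigma\}$. They include the posterior means, which are the Bayes rules. These functions $\widehat F$ form a convex, weak-$*$ compact subset of $L^\infty$ of Lebesgue measure. For each $\Sigma$, the map from $\widehat F$ to the estimation error is affine and continuous into $L^2$ of the law of $\xi$ with its weak topology. So the risk is convex and lower semicontinuous, and (e) applies. The formulas hold because $\Sigma$ and $\Sigma'$ are i.i.d.\ given $\xi$.

2. Since $U^T\Sigma W_\Sigma=0$, the vector $W_\Sigma^T\epsilon$ is independent of $r$. By \eqref{defB}, the estimator $W_I^Ty+h(r)$ therefore has risk $V_\Sigma+\E\Vert h(r)-B_\Sigma^Tr\Vert^2$. This proves one inequality.

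For the other, give $\Sigma$ a finitely supported prior $\pi$, and let $\beta=t\beta_0$ with an independent $\beta_0\sim N(0,I)$. Define $\Xi_\Sigma=(X^T\Sigma^{-1}X)^{-1}$ and $\widehat\beta_\Sigma=\Xi_\Sigma X^T\Sigma^{-1}y$. Given $(y,\Sigma)$, the vector $\beta$ has mean $\mu_\Sigma=t^2(\Xi_\Sigma+t^2I)^{-1}\widehat\beta_\Sigma$ and covariance $(\Xi_\Sigma^{-1}+t^{-2}I)^{-1}$. Hence the Bayes risk for $M\beta$ is
\begin{equation}
\E\tr\left(M(\Xi_\Sigma^{-1}+t^{-2}I)^{-1}M^T\right)+\frac12\E\sum_{\Sigma_1,\Sigma_2}\pi(\Sigma_1\mid y)\pi(\Sigma_2\mid y)\Vert M(\mu_{\Sigma_1}-\mu_{\Sigma_2})\Vert^2 .
\label{bayes}
\end{equation}
Let $t\to\infty$ with $(\beta_0,\epsilon)$ fixed. Then $\widehat\beta_{\Sigma_1}=t\beta_0+O(1)$ and $\mu_{\Sigma_1}-\widehat\beta_{\Sigma_1}\to0$, so $M(\mu_{\Sigma_1}-\mu_{\Sigma_2})\to(B_{\Sigma_1}-B_{\Sigma_2})^Tr$. Moreover $\pi(\Sigma_1\mid y)$ is proportional to $\pi(\Sigma_1\mid r)$ times the $N(0,\Xi_{\Sigma_1}+t^2I)$ density at $\widehat\beta_{\Sigma_1}$. This density equals $(2\pi t^2)^{-p/2}e^{-\Vert\beta_0\Vert^2/2}(1+o(1))$ for every $\Sigma_1$. Therefore $\pi(\Sigma_1\mid y)\to\pi(\Sigma_1\mid r)$. By Fatou's lemma, the lower limit of \eqref{bayes} is at least $\E V_\Sigma$ plus the Bayes risk for $B_\Sigma^Tr$. Taking the supremum over $\pi$ and using part 1 completes the proof.
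\end{proof}

Define $\Sigma_{[\ell]}=(\Sigma+\ell I)/(1+\ell)$ and $\cC_\ell=\{\Sigma_{[\ell]}:\Sigma\in\cC\}$. Assumption 3 gives $\cC_\ell\subset\cC$. The next lemma recovers the GLS weights from those of strongly shrunken covariances.

\begin{lemma}
\label{lemExtra}
Suppose assumptions 1 and 2. Let $L>0$, let $J\geq1$ be an integer, and put $\ell_j=L(1+j/J)$. There are numbers $c_1,...,c_J$, depending only on $K,L,J$, such that for all $\Sigma\in\cC$
\begin{equation}
\Big\Vert B_\Sigma-\sum_{j=1}^Jc_jB_{\Sigma_{[\ell_j]}}\Big\Vert_F\leq K(1-1/K)^J,\qquad\sum_{j=1}^J\vert c_j\vert\leq\left(4e(1+2L/K)\right)^J .
\end{equation}
\end{lemma}
\begin{proof}
The rational function
\begin{equation}
\varphi(x)=\frac1x\left(1-\prod_{j=1}^J\frac{1-x/K}{1+x/\ell_j}\right)
\end{equation}
vanishes at infinity, and its only poles are simple poles at $-\ell_1,...,-\ell_J$. So $\varphi(x)=\sum_jc_j/(x+\ell_j)$ with $c_j=(1+\ell_j/K)^J\prod_{i\neq j}\ell_i/(\ell_i-\ell_j)$. On $[1,K]$ we have $\vert1/x-\varphi(x)\vert\leq(1-1/K)^J$. Since $U^TW_I=0$, \eqref{defB} gives $B_{\Sigma_{[\ell]}}=-(S+\ell I)^{-1}U^T\Sigma W_I$. Together with $\Vert U^T\Sigma W_I\Vert_F\leq K$, this proves the first bound. The second follows from
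\begin{equation}
\sum_{j=1}^J\prod_{i\neq j}\frac{\ell_i}{\vert\ell_i-\ell_j\vert}\leq\sum_{j=1}^J\frac{(2J)^{J-1}}{(j-1)!(J-j)!}=\frac{(4J)^{J-1}}{(J-1)!}\leq(4e)^J .\qedhere
\end{equation}
\end{proof}

\begin{lemma}
\label{lemSpread}
Suppose $\{w\}$ is spread out, $D\in\cD$, and $\Vert D\Vert_F^2=o(n)$. Then $\Vert Dw\Vert\to0$.
\end{lemma}
\begin{proof}
Put $\zeta=(\Vert D\Vert_F^2/n)^{1/4}\to0$, and let $\cJ$ index the columns of $D$ with norm greater than $\zeta$. Then $\vert\cJ\vert\leq n\zeta^2=o(n)$. These columns contribute at most $\Vert D\Vert(\sum_{i\in\cJ}w_i^2)^{1/2}\to0$ to $\Vert Dw\Vert$. The matrix formed by the other columns has absolute row sums and column sums at most $\sum_{l\in\mathbf Z}\min(\zeta,(1+\vert l\vert)^{-\alpha_\epsilon})\to0$. So its operator norm tends to zero.
\end{proof}

\section{Proof of theorem \ref{thmEq}}
\begin{proof}[Proof of part 1]
We prove a slightly stronger claim. \textit{Let $\ell\geq2K^2$ and let $F_\Sigma$ be a bounded family. Then the minimax risk for $F_\Sigma^Tr$ from $r$ is at most $4K$ times the minimax risk for $F_\Sigma$ from $z=r+\sqrt\ell g$.} By lemma \ref{lemMinimax}, part 1 is the case $F_\Sigma=B_\Sigma$.

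Fix a finitely supported prior, and let $\Sigma'$ be a draw from the posterior given $z$. Given $\Sigma$, the vector $\xi=(r,g)$ is Gaussian with inverse covariance at least $I/K$. The posterior probability of $\Sigma'$ is proportional to a constant depending on $\Sigma'$ times $\exp(-z^T(S'+\ell I)^{-1}z/2)$. The map $\xi\mapsto z$ is linear with squared norm $1+\ell$. So lemma \ref{lemKey} applies conditionally on $\Sigma$, with $k=1$, $c=1/K$ and
\begin{equation}
\Delta=(1+\ell)\left(\frac1{1+\ell}-\frac1{K+\ell}\right)=\frac{K-1}{K+\ell}\leq\frac1{2K}.
\end{equation}
It gives $\E(rr^T\mid\Sigma,\Sigma')\preceq2KI$, and hence
\begin{equation}
\E\Vert(F_{\Sigma'}-F_\Sigma)^Tr\Vert^2\leq2K\,\E\Vert F_{\Sigma'}-F_\Sigma\Vert_F^2 .
\end{equation}
The left side is the average risk of a randomized estimator based on $r$, so it is at least the Bayes risk for $F_\Sigma^Tr$. The right side is $4K$ times the Bayes risk for $F_\Sigma$ from $z$. Lemma \ref{lemMinimax} proves the claim.
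\end{proof}

\begin{proof}[Proof of part 2]
Fix a finitely supported prior. Let $\Sigma',\Sigma''$ be conditionally independent draws from the posterior given $r$, and put $G=B_\Sigma-B_{\Sigma'}$. By lemma \ref{lemMinimax} it suffices to compare $\E\Vert G^Tr\Vert^2$ with $\E\Vert G\Vert_F^2$.

Apply lemma \ref{lemKey} conditionally on $\Sigma$, with $\xi=r$, $c=1/K$ and $\Delta=1-1/K$. The matrices $Q_j$ are the inverse covariances of $r$ under the points of the prior. The cases $k=1$ and $k=2$ give
\begin{equation}
\E(rr^T\mid\Sigma,\Sigma')\preceq\frac K{2-K}I,\qquad\E(rr^T\mid\Sigma,\Sigma',\Sigma'')\preceq\frac K{3-2K}I .
\label{replica}
\end{equation}
The first inequality proves the upper bound in \eqref{twoSide}.

For the lower bound, let $e^{-\Psi}$ be the density of $r$ given $(\Sigma,\Sigma')$. By \eqref{score},
\begin{equation}
\nabla\Psi(r)=\E\left((S^{-1}+S'^{-1}-S''^{-1})r\mid\Sigma,\Sigma',r\right).
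\end{equation}
The matrix in this formula has norm at most $2-1/K$. Jensen's inequality and the second inequality in \eqref{replica} give
\begin{equation}
\E\Vert G^T\nabla\Psi(r)\Vert^2\leq\left(2-\frac1K\right)^2\frac K{3-2K}\E\Vert G\Vert_F^2=\frac{(2K-1)^2}{K(3-2K)}\E\Vert G\Vert_F^2 .
\label{fisher}
\end{equation}
The density $e^{-\Psi}$ has Gaussian tails and $\nabla\Psi$ grows at most linearly. So integration by parts yields $\E(r\nabla\Psi(r)^T\mid\Sigma,\Sigma')=I$. By the Cauchy--Schwarz inequality,
\begin{equation}
\E\Vert G\Vert_F^2=\E\,(G^Tr)^TG^T\nabla\Psi(r)\leq\left(\E\Vert G^Tr\Vert^2\right)^{1/2}\left(\E\Vert G^T\nabla\Psi(r)\Vert^2\right)^{1/2}.
\end{equation}
Inserting \eqref{fisher} proves the lower bound.
\end{proof}

\begin{proof}[Proof of part 3]
Let $\ell\geq2K^2$. The eigenvalues of the matrices in $\cC_\ell$ lie in $[1,1+(K-1)/(1+\ell)]\subset[1,9/8]$. The lower factor in \eqref{twoSide} exceeds $1/2$ at $K=9/8$. Hence
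\begin{equation}
\cR(\cC_\ell)\leq2\cE(\cC_\ell)\leq2\cE(\cC).
\label{shrunk}
\end{equation}
Under $\Sigma$, the vector $(r+\sqrt\ell g)/\sqrt{1+\ell}$ has the law that $r$ has under $\Sigma_{[\ell]}$. So $B_{\Sigma_{[\ell]}}$ can be estimated from $r+\sqrt\ell g$ with risk at most $\cR(\cC_\ell)$, uniformly over $\Sigma\in\cC$. By the claim in part 1, $B_{\Sigma_{[\ell]}}^Tr$ can be estimated from $r$ with risk at most $4K\cR(\cC_\ell)\leq4K\cR(\cC)$.

Combine these estimators with the coefficients of lemma \ref{lemExtra} for $L=2K^2$. Put $\rho=1-1/K$ and $C_1=4e(1+4K)$. Minkowski's inequality, \eqref{shrunk} and lemma \ref{lemMinimax} give
\begin{equation}
\cR(\cC)^{1/2}\leq K\rho^J+C_1^J(2\cE(\cC))^{1/2},\qquad\cE(\cC)^{1/2}\leq K^{3/2}\rho^J+C_1^J(4K\cR(\cC))^{1/2}.
\end{equation}
For $J=0$ the zero estimator gives the same bounds without their second terms. Thus each inequality has the form $x\leq C(\rho^J+C_1^Ju)$ for all $J\geq0$, with $x\leq C$. For $0<u\leq1$ choose $J=\lfloor\log(1/u)/\log(C_1/\rho)\rfloor$, and for $u=0$ let $J\to\infty$. This proves \eqref{holder} with $\theta=\log(1/\rho)/\log(C_1/\rho)$.
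\end{proof}

\section{Proof of theorem \ref{thmAlg} and theorem \ref{thmLin}}
\begin{proof}[Proof of theorem \ref{thmAlg}]
1. Write $\epsilon=\Sigma^{1/2}\xi$ with $\xi\sim N(0,I)$. Step 3 is the selection in lemma \ref{lemKey} with $Q_j=n\tau^{-2}\Sigma^{1/2}UA_jU^T\Sigma^{1/2}$, $c=1$ and $\Delta=2K/\tau\leq1/4$. Also $T=u^T\xi$, where $u=\Sigma^{1/2}w_{\hj}/V_{\hj}^{1/2}$ is a unit vector determined by $\hj$. The case $k=1$ of the lemma proves the second bound in \eqref{cond}.

Let $j'$ be a second draw, and take $f$ from (d). Integration by parts in the direction $u$ and \eqref{score} give
\begin{equation}
Prob(T\leq x\mid\hj)-\Phi(x)=\E\left(f'(T)-Tf(T)\mid\hj\right)=\E\left(f(T)\,u^T(Q_{\hj}-Q_{j'})\xi\mid\hj\right).
\end{equation}
By the case $k=2$, the second moment of $u^T(Q_{\hj}-Q_{j'})\xi$ given $(\hj,j')$ is at most $\Delta^2/(1-2\Delta)\leq2\Delta^2$. So the right side is at most $(\sqrt{2\pi}/4)\sqrt2\Delta\leq\Delta$ in absolute value.

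2. Here $\tau\to\infty$. The objective in \eqref{prog} equals $\max_{D\in\cD}(w_j^TDw_j-\tr(AU^TDU))$. By (e), the largest optimal value among the $N$ programs is
\begin{equation}
\eta_n=\max_j\max_{D\in\cD}\left(w_j^TDw_j-\frac\tau n\Vert U^TDU\Vert_*\right)\geq0 .
\end{equation}
Let $(w_j,D)$ attain this maximum. Since $w_j^TDw_j=O(1)$, we have $\Vert U^TDU\Vert_*=O(n/\tau)$. So $\Vert U^TDU\Vert_F^2\leq\Vert D\Vert\Vert U^TDU\Vert_*=o(n)$. Assumption 5 and lemma \ref{lemSpread} now give $\eta_n\leq w_j^TDw_j\to0$.

For $\Sigma\in\cS$ we have $\vert\E\widehat V_j-V_j\vert\leq K\eta_n$. Besides, $\Vert A_j\Vert\leq\tau/n$ and $\Vert A_j\Vert_F\leq\tau/\sqrt n$. From (b) and a union bound,
\begin{equation}
\E\max_j\vert\widehat V_j-V_j\vert\leq K\eta_n+C\tau\left(\sqrt{\frac{\log(2N)}n}+\frac{\log(2N)}n\right)=K\eta_n+O(1/\tau)\to0 .
\label{unif}
\end{equation}
The selection probabilities $q_j$ satisfy $\widehat V_j-\min_i\widehat V_i\leq2\tau^2n^{-1}\log(1/q_j)$. Since $\sum_jq_j\log(1/q_j)\leq\log N$, it follows that $\E(\widehat V_{\hj}-\min_i\widehat V_i)\leq2/\tau^2$. Together with \eqref{unif},
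\begin{equation}
\E(V_{\hj}-\min_jV_j)\to0\quad\text{and}\quad\E\vert\widehat V_{\hj}-V_{\hj}\vert\to0 .
\label{sel}
\end{equation}
Finally $1\leq V_j=O(1)$, because $w_I$ has the smallest norm among unbiased weights. Since $\E(\widehat\gamma-\gamma)^2=\E V_{\hj}T^2$, the bounds \eqref{cond} and \eqref{sel} prove \eqref{oracle} and the statement on coverage. None of the bounds depends on $\beta$ or on $\Sigma\in\cS$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thmLin}]
The modified $\widehat V_j$ still has mean $\tr(A_jS)$. Up to an additive constant, it is a quadratic form in the independent sub-Gaussian entries of $(e,g)$. So \eqref{unif} and \eqref{sel} remain true. By \eqref{pyth}, $\E\Vert w_{\hj}-w_\Sigma\Vert^2\leq\E V_{\hj}-V_\Sigma\to0$.

Let $g_1,g_2$ be standard Gaussian vectors, independent of each other and of $e$, and put $\zeta=e+\sqrt2bg_1$. The joint law of $(e,z)$ is unchanged if we set
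\begin{equation}
z=U^T\left(H\zeta+\sqrt2b(KI-\Sigma)^{1/2}g_2\right).
\end{equation}
Given $\zeta$, the entries of $e$ are independent, so $\Cov(e\mid\zeta)\preceq b^2I$. Let $p_\zeta$ be the density of $\zeta$. Direct differentiation gives
\begin{equation}
-\nabla^2\log p_\zeta=\frac I{2b^2}-\frac{\Cov(e\mid\zeta)}{4b^4}\succeq\frac I{4b^2},\qquad\nabla_\zeta\E(e\mid\zeta)=\frac{\Cov(e\mid\zeta)}{2b^2}\preceq\frac I2 .
\end{equation}
By symmetry, $p_\zeta$ is even and $\E(e\mid\zeta)$ is odd. Since $b\geq1$, lemma \ref{lemKey} applies to $\xi=(\zeta,g_2)$ with $c=1/(4b^2)$ and $\Delta=O(1/\tau)$. The index $\hj$ is independent of $e$ given $\xi$. Hence $u=H^T(w_{\hj}-w_\Sigma)$ satisfies, for large $n$,
\begin{equation}
\E\left((u^Te)^2\mid\hj\right)\leq b^2\Vert u\Vert^2+\E\left((u^T\E(e\mid\zeta))^2\mid\hj\right)\leq3b^2\Vert u\Vert^2\leq3b^2K\Vert w_{\hj}-w_\Sigma\Vert^2 .
\end{equation}
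As $u^Te=\widehat\gamma-w_\Sigma^Ty$, the first statement follows. The largest entry of $w_\Sigma$ in absolute value tends to zero, and therefore so does that of $H^Tw_\Sigma$. By Lindeberg's theorem, $w_\Sigma^T\epsilon/V_\Sigma^{1/2}$ is asymptotically standard normal. With \eqref{sel} this gives the coverage.
\end{proof}

\section{Proof of theorem \ref{thmEnt} and theorem \ref{thmGauss}}
\begin{proof}[Proof of theorem \ref{thmEnt}]
1. Fix constants $\ell\geq2K^2$ and $\zeta>0$. By \eqref{shrunk}, $\cR(\cC_\ell)\to0$. Take $N$ members of $\cC_\ell$ whose weights are $\zeta$-separated. By Markov's inequality they can be identified from $r$ with error probability at most $4\cR(\cC_\ell)/\zeta^2$, which is below $1/2$ for large $n$. Under each of them, the Kullback--Leibler divergence of the law of $r$ from $N(0,I)$ is at most $nK^2/(4\ell^2)$. Fano's inequality gives $\frac12\log N\leq nK^2/(4\ell^2)+\log2$. Hence
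\begin{equation}
\limsup n^{-1}\cH(\zeta,\cW(\cC_\ell))\leq K^2/(2\ell^2)\quad\text{for every }\zeta>0 .
\end{equation}
Given $\delta>0$, choose $J$ with $K(1-1/K)^J\leq\delta/2$. For any constant $L\geq2K^2$, use lemma \ref{lemExtra} and take $\zeta=\delta/(2\sum_j\vert c_j\vert)$. Then
\begin{equation}
\limsup n^{-1}\cH(\delta,\cW(\cC))\leq\sum_{j=1}^J\limsup n^{-1}\cH(\zeta,\cW(\cC_{\ell_j}))\leq\frac{JK^2}{2L^2}.
\end{equation}
The number $J$ does not depend on $L$, so we may let $L\to\infty$.

2. Choose $\delta_n\to0$ so slowly that $\cH(\delta_n,\cW(\cC))=o(n)$. Take as candidates a $2\delta_n$-net of $\cW(\cC)$ that is contained in $\cW(\cC)$ and has $e^{o(n)}$ members. By \eqref{pyth}, $\min_jV_j\leq V_\Sigma+4K\delta_n^2$ for all $\Sigma\in\cC$. Now apply \eqref{oracle}.
\end{proof}

\begin{lemma}
\label{lemHaar}
For the design in theorem \ref{thmGauss} there is a constant $c_0>0$ such that, almost surely,
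\begin{equation}
\sup_{D\in\cD}\left(c_0\Vert D\Vert_F-\Vert U^TDU\Vert_F\right)=o(\sqrt n).
\end{equation}
In particular, assumption 5 holds almost surely.
\end{lemma}
\begin{proof}
The projection $UU^T$ is uniformly distributed. So we may take $U$ to be the first $d=n-p$ columns $u_1,...,u_d$ of a uniform element of $SO(n)$. The fourth moments of the uniform distribution on the sphere give
\begin{equation}
\E(u_1^TDu_2)^2=\frac{\Vert D\Vert_F^2-(\tr D)^2/n}{(n-1)(n+2)},\qquad\E(u_1^TDu_1)^2\geq\frac{(\tr D)^2}{n^2}.
\end{equation}
Hence $\E\Vert U^TDU\Vert_F^2\geq\frac{d(d-1)}{(n-1)(n+2)}\Vert D\Vert_F^2\geq c_0^2\Vert D\Vert_F^2$ for large $n$. The function $\Vert U^TDU\Vert_F$ is $2\Vert D\Vert$-Lipschitz in $U$. By (c) its variance is $O(1/n)$, and it falls below $c_0\Vert D\Vert_F-\delta\sqrt n$ with probability at most $e^{-c\delta^2n^2}$, for each constant $\delta>0$ and large $n$. Truncating to a band and rounding, as in example \ref{exTV}, gives a $\delta\sqrt n$-net of $\cD$ with $e^{O(n)}$ members. Both $\Vert D\Vert_F$ and $\Vert U^TDU\Vert_F$ are 1-Lipschitz in $D$. A union bound and the Borel--Cantelli lemma finish the proof.
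\end{proof}

\begin{proof}[Proof of theorem \ref{thmGauss}]
Write $X=Z\Omega^{1/2}$ with $Z$ standard Gaussian. Fix a row $m^T$ of $M$, and a nonrandom orthogonal matrix $O$ whose first column is a positive multiple of $\Omega^{-1/2}m$. Write $ZO=(x,Z')$. Let the columns of $P$ be an orthonormal basis of the orthogonal complement of the columns of $Z'$, chosen as a function of $Z'$. Then $g=P^Tx\sim N(0,I_{n-p+1})$ is independent of $P$. The constraint $X^Tw=m$ says that $w$ lies in the span of $P$ and that $x^Tw$ takes a given value. So the GLS weights for this row, scaled to have $\Vert w_I\Vert=1$, are
\begin{equation}
w_\Sigma=\frac{\Vert g\Vert}{g^T\Gamma_\Sigma g}P\Gamma_\Sigma g,\qquad\Gamma_\Sigma=(P^T\Sigma P)^{-1},\qquad I/K\preceq\Gamma_\Sigma\preceq I .
\label{wG}
\end{equation}
The exceptional events below have exponentially small probability. By the Borel--Cantelli lemma, the corresponding bounds hold almost surely for large $n$, simultaneously for the at most $p$ rows of $M$. One such bound is $c\sqrt n\leq\Vert g\Vert\leq2\sqrt n$.

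\textit{Sufficiency.} Choose $\delta_n\to0$ and a $\delta_n\sqrt n$-net $\cC^\circ\subset\cC$ with $e^{o(n)}$ members. Fix $0<\delta<1$. Given $P$, the vector $P\Gamma_\Sigma g$ is Gaussian with covariance at most $I$. By (c), its restriction to a given set of $\lfloor\delta n\rfloor$ indices has norm at most $\sqrt{\delta n}+2\sqrt{\delta n\log(e/\delta)}$, except with probability $e^{-2\delta n\log(e/\delta)}$. There are at most $e^{\delta n\log(e/\delta)}$ such sets. Take a union bound over these sets and over $\cC^\circ$, and let $\delta=1/2,1/3,...$. By \eqref{wG}, the weights $w_{\Sigma'}$ for $\Sigma'\in\cC^\circ$ and all rows form a set that is almost surely spread out.

Each $\Sigma\in\cC$ has a neighbor $\Sigma'\in\cC^\circ$ with $\Sigma-\Sigma'\in2K\cD$ and $\Vert\Sigma-\Sigma'\Vert_F\leq\delta_n\sqrt n$. By \eqref{pyth} and lemma \ref{lemSpread}, $\Vert w_\Sigma-w_{\Sigma'}\Vert\to0$ uniformly. So for any sequence of rows, assumption 6 holds and the weights have sublinear entropy. Lemma \ref{lemHaar} gives assumption 5. By theorem \ref{thmEnt}, the largest of the minimax excess risks of the rescaled rows tends to zero. Estimating the coordinates of $M\beta$ separately bounds $\cE(\cC)$ by a weighted average of these risks. Hence $\cE(\cC)\to0$.

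\textit{Necessity.} Suppose there are constants $c,\delta>0$ such that, along a subsequence, $\cC$ contains $e^{cn}$ matrices that are $\delta\sqrt n$-separated. Their traces lie in $[n,Kn]$. So we can keep $e^{cn}/(Kn)$ of them whose traces differ by at most one. For two distinct such matrices and any $a\in[1/K,K]$,
\begin{equation}
\Vert\Sigma-a\Sigma'\Vert_F\geq\delta\sqrt n-\vert1-a\vert K\sqrt n,\qquad
\Vert\Sigma-a\Sigma'\Vert_F\geq\frac{\vert\tr(\Sigma-a\Sigma')\vert}{\sqrt n}\geq\vert1-a\vert\sqrt n-\frac1{\sqrt n}.
\end{equation}
Adding $K$ times the second inequality to the first gives $\Vert\Sigma-a\Sigma'\Vert_F\geq\delta\sqrt n/(3K)$ for large $n$. Define
\begin{equation}
F=a\Gamma_\Sigma-\Gamma_{\Sigma'}=\Gamma_\Sigma P^T(a\Sigma'-\Sigma)P\,\Gamma_{\Sigma'} .
\end{equation}
The span of $P$ contains that of $U$, and $\Sigma-a\Sigma'\in2K^2\cD$. So lemma \ref{lemHaar} gives a constant $c_1>0$ such that, almost surely for large $n$, $\Vert F\Vert_F\geq c_1\sqrt n$ for all pairs, all $a$ and all rows. Besides, $\Vert F\Vert\leq K$. Conditioning on $P$ and applying (c) to $\Vert Fg\Vert$, we find a constant $c_2>0$ with
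\begin{equation}
Prob\left(\Vert F\Vert_F\geq c_1\sqrt n,\ \Vert Fg\Vert\leq c_1\sqrt n/2\right)\leq e^{-c_2n}.
\end{equation}
Keep only $\lceil e^{c_3n}\rceil$ of the matrices, where $c_3=\min(c/2,c_2/3)$. Take a union bound over the pairs, the rows, and a grid of values of $a$ with mesh $1/n$. Almost surely for large $n$ in the subsequence, $\Vert Fg\Vert\geq c_1\sqrt n/3$ then holds for all pairs, all rows and all $a\in[1/K,K]$.

Finally choose $a=g^T\Gamma_{\Sigma'}g/g^T\Gamma_\Sigma g$. By \eqref{wG}, $\Vert w_\Sigma-w_{\Sigma'}\Vert\geq\Vert Fg\Vert/\Vert g\Vert\geq c_1/6$ for every row. Since $\Vert W_I\Vert_F=1$, it follows that $\Vert W_\Sigma-W_{\Sigma'}\Vert_F\geq c_1/6$. So $\cW(\cC)$ does not have sublinear entropy, and part 1 of theorem \ref{thmEnt} gives $\limsup\cE(\cC)>0$.
\end{proof}
\end{document}
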